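# POLYNOMIAL-TIME RECOVERY OF RAW DATA FROM EXCHANGED WEIGHTS IN FULLY DISTRIBUTED BAYESIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *Distributed Bayesian Optimization* (DBO), agents optimize a common black box without pooling their evaluations. Each agent fits a surrogate built from *random Fourier features* (RFF) and sends only its weights. We prove that polynomially many features suffice for these weights to give the evaluations away. From one weight vector, known to logarithmically many bits, a polynomial-time algorithm recovers every input that is not redundant for Gaussian process interpolation, together with its observed value, and it reports no false input. The inputs may be any $n$ points, in any dimension, within $O(\sqrt{\log n})$ lengthscales of a known center. Consequently, a single passive agent can recover such data from the whole network, on every connected graph. The radius is optimal among statistical query algorithms, and at large radii recovery is as hard as worst-case lattice problems. The proof extends the implicit method of moments from positive to signed coefficients. Observation noise takes the place of positivity, and a Newton step keeps errors from compounding.

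## 1 INTRODUCTION

Bayesian optimization (BO) is used when evaluations are costly, which also makes a record of past evaluations valuable. Anonymous (under review) asks how agents on a graph can cooperate in BO while keeping these records private. That paper replaces the *Gaussian process* (GP) by an RFF model (Rahimi & Recht, 2007) and merges the local weights by an event-driven form of the *zero gradient sum* (ZGS) method (Lu & Tang, 2012). Its case for privacy is that only weights cross the network. Chang et al. (2026) share RFF weights for the same reason.

Whether this protects the data is a computational question. Enough weights may determine a dataset that nobody can find, since inverting even one cosine feature map can be cryptographically hard (Song et al., 2021). The decoder also cannot choose the frequencies, as super-resolution algorithms do (Huang & Kakade, 2015).

Work on data reconstruction mainly establishes identifiability and then applies nonconvex optimization (Haim et al., 2022; Loo et al., 2024; Barzilai et al., 2026). Iurada et al. (2026) show, for $n=O(d)$ random inputs in dimension $d$, that the span of the feature vectors locates inputs once there are $M\gg nd$ features. Tansley et al. (2026) give recovery guarantees at finite width. In decentralized learning, El Mrini et al. (2024) give attacks whose reach depends on the graph. To our knowledge, none of these results gives a polynomial running time for arbitrary inputs.

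Two kinds of efficient methods come closer. Tensor methods of constant order need few inputs (Wang et al., 2023) or generic ones (Bhaskara et al., 2014). Arbitrary inputs can require order $\log n$, and hence tensors with $d^{\log n}$ entries. The implicit moment methods of Liu & Li (2022) and Diakonikolas & Kane (2024) reach that order in polynomial time and are our starting point. They rely on positive coefficients, whereas regression coefficients have both signs.

We remove this obstacle with the *Self-Correcting Moment Decoder* (SCMD). Our contributions are as follows:

- We recover data from one RFF weight vector in time $e^{O(R^2)}$ times a polynomial, where $R$ is the radius of the inputs. Nothing else is assumed about the inputs (Theorem 1).
- We show that an agent's first ZGS broadcast exposes its data, and that the consensus exposes the data of the network. Under a further condition, it also exposes the later, adaptively chosen queries (Theorem 2).
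- We show that the dependence on $R$ cannot be removed (Propositions 1 and 2).

## 2 PRELIMINARIES AND BACKGROUND

### 2.1 RFF-BASED SURROGATES

Distances are measured in lengthscales. The public feature map is
$$\varphi(x)=\sqrt{2/M}\,\big(\cos(\omega_j^\top x+b_j)\big)_{j\le M},$$
with independent frequencies $\omega_j\in\mathbb R^d$ of density $\mu$ and independent uniform phases $b_j$. The standard normal density $\mu_0$ gives the *squared exponential* (SE) kernel $\kappa(x,x')=e^{-\|x-x'\|^2/2}$.

For data $(x_l,y_l)_{l\le n}$, let $S$ have rows $\varphi(x_l)^\top$. The weights with ridge $\sigma>0$ are
$$W=(S^\top S+\sigma I)^{-1}S^\top Y=\sum_l\alpha_l\varphi(x_l),\qquad \alpha=(SS^\top+\sigma I)^{-1}Y. \tag{1}$$
It suffices to find $(x_l,\alpha_l)$, because
$$y_l=\varphi(x_l)^\top W+\sigma\alpha_l. \tag{2}$$

### 2.2 EVENT-DRIVEN ZGS CONSENSUS

There are $N$ agents on an undirected connected graph with edge weights $a_{ij}$ and Laplacian $\mathcal L$. Put $H_i=S_i^\top S_i+\sigma I$. In each BO iteration, the agents run $K$ steps of
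$$W^i(k+1)=W^i(k)+\gamma H_i^{-1}\sum_j a_{ij}\big(\bar W^j(k)-\bar W^i(k)\big),\qquad W^i(0)=H_i^{-1}S_i^\top Y_i, \tag{3}$$
and then each makes a new query. Here $\bar W^i$ is the last broadcast of agent $i$. The agent broadcasts at $k=0$ and whenever $\|\bar W^i-W^i(k)\|>c_0\varrho^k$, where $0<\varrho<1$.

We take $0<\gamma\le\sigma/\lambda_{\max}(\mathcal L)$, which includes the choice of Anonymous. With $n$ the total number of evaluations, set
$$\vartheta=\max\{\varrho,\ 1-\gamma\lambda_2(\mathcal L)/(\sigma+2n)\}.$$

### 2.3 THE RECOVERY PROBLEM

**Problem Formulation.** The decoder knows the features, $\mu$, a radius $R\ge1$ and an integer $\Gamma\ge\max\{10,n,d\}$. It receives an approximation $\hat W$ of $W=\sum_l\alpha_l\varphi(x_l)$. We assume:

- **(A1)** $\mu\ge\mu_0/\Gamma$ and $E\|\omega\|^2\le\Gamma$.
- **(A2)** $\|x_l\|\le R$ for all $l$. The inputs may depend on the features.
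- **(A3)** $E\|\alpha\|^2\le\Gamma^2$. Given some $\sigma$-field that contains the features and inputs, $\alpha$ is Gaussian with covariance at least $\Gamma^{-2}I$.

By (1), Gaussian observation noise supplies (A3) for a suitable $\Gamma$. Define
$$V_l=\min_c\Big\|\kappa(x_l,\cdot)-\sum_{j\ne l}c_j\kappa(x_j,\cdot)\Big\|_\kappa^2 ,$$
where $\|\cdot\|_\kappa$ is the norm of the reproducing kernel Hilbert space. This is the variance of an SE process at $x_l$ given its exact values at the other inputs. We call $x_l$ *informative* if $V_l\ge1/\Gamma$. The remaining inputs may be clustered or repeated.

**Remark 1.** (A1) also covers Matérn kernels of fixed smoothness greater than 1, with $\Gamma=O(d)$. Their frequency laws are mixtures of $\mathcal N(0,s^2I)$. The range $1\le s^2\le1+1/d$ has probability $\Omega(1/d)$, and each such component has density at least $e^{-1/2}\mu_0$.

**Problem Transformation.** We recover the atoms of the signed functional
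$$\Lambda(p)=\sum_l\beta_lp(x_l),\qquad \beta_l=\alpha_le^{-\|x_l\|^2/2}.$$
For a large absolute constant $C_0$, put
$$D=\lceil C_0(R^2+\log\Gamma)\rceil,\qquad Q=5^D,\qquad r=\sqrt{2D},\qquad \tilde x=(1,x/r)/\sqrt2 .$$

Let $\mathcal P_m$ be the real polynomials on $\mathbb R^d$ of degree at most $m$. Each has the form $\langle A,\tilde x^{\otimes m}\rangle$ for a unique symmetric tensor $A$. We give $\mathcal P_m$ the Euclidean inner product of these tensors. If $p=\sum_j\langle p_j,x^{\otimes j}\rangle$ with $p_j$ symmetric, then
$$\|p\|_m^2=2^m\sum_{j\le m}\binom mj^{-1}r^{2j}\|p_j\|^2. \tag{4}$$
Symmetrization is an orthogonal projection, so $\|pg\|_{i+j}\le\|p\|_i\|g\|_j$. The affine polynomial $e_l(x)=\tilde x_l^\top\tilde x$ satisfies
$$\|e_l^m\|_m\le1,\qquad \langle p,e_l^m\rangle_m=p(x_l).$$

We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le(D\Gamma e^{R^2})^cB$ for an absolute constant $c$ independent of $C_0$. Only finitely many constants $c$ occur, and we choose $C_0$ so that every hidden factor is at most $Q^{1/2}$. "With high probability" (whp) means with probability at least $1-1/(10\Gamma)$. By (A3), Markov's inequality and the bound on a Gaussian density, whp
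$$1\lesssim|\beta_l|\le|\alpha_l|\lesssim1\quad\text{for all }l. \tag{5}$$

## 3 SELF-CORRECTING MOMENT DECODER (SCMD)

### 3.1 MOMENTS FROM WEIGHTS

The decoder draws independent $\xi_j\sim\mathcal N(0,I_d)$ and sets $\zeta_j=\xi_j-\mathrm i\omega_j$. With clip denoting truncation to $[-Q^{30},Q^{30}]$, define
$$\hat\Lambda(p)=\sqrt{2/M}\sum_j\hat W_j\,\frac{\mu_0(\omega_j)}{\mu(\omega_j)}\,\operatorname{clip}\big(\operatorname{Re}\,e^{-\mathrm ib_j}p(\zeta_j)\big). \tag{6}$$
This is a sampled Bargmann transform. Both $\Lambda$ and $\hat\Lambda$ act entrywise on arrays. Polynomials are stored as arithmetic circuits.

**Lemma 1.** Let $M\ge Q^{121}$ and $\|\hat W-W\|\le Q^{-60}$. Whp, on the event (5), we have $|\hat\Lambda(p)-\Lambda(p)|\lesssim Q^{-30}$ simultaneously for all $m\le2D$ and all $p\in\mathcal P_m$ with $\|p\|_m\le2r$ that are computable with $J=4D^2\Gamma^3$ nonscalar multiplications (see App. A).

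### 3.2 SELF-CORRECTION MECHANISM

Call a vector $\psi$ of polynomials in $\mathcal P_m$ a *$\rho$-frame* if its Gram matrix is at most $I$ and
$$\|e_l^m-\psi(x_l)^\top\psi\|_m\le\rho\quad\text{for all }l.$$
Its entries then have norm at most 1, and $\|\psi(x_l)\|\le1$.

We build short frames $\psi^m$ one degree at a time, starting from $\psi^0=1$. With signed coefficients, shortening a frame may multiply its error by a polynomial factor. Paying this factor $D$ times would be too costly, so we square the error before each shortening.

Fix $l$. For $i<m$, put $u_i=\psi^i(x_l)^\top\psi^i$ and $h_i=e_l^i-u_i$, so that $h_0=0$. Let $\sum'$ require $i,j\ge1$. Then
$$e_l^m=\Big(e_l\!\!\sum_{i+j=m-1}\!\!u_iu_j-{\sum_{i+j=m}}'u_iu_j\Big)-\Big(e_l\!\!\sum_{i+j=m-1}\!\!h_ih_j-{\sum_{i+j=m}}'h_ih_j\Big). \tag{7}$$
To check this, use $u_iu_j-h_ih_j=e_l^{i+j}-e_l^ih_j-e_l^jh_i$. The unprimed terms give $me_l^m-2\sum_{i<m}e_l^{m-i}h_i$. The primed sums give the same expression with leading coefficient $m-1$.

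The first bracket of (7) lies in a space that the decoder knows, and the second is quadratic in the earlier errors. The identity is one coefficient of Newton's iteration for the series $1/(1-te_l)$. It also parallels the tangent projector for tensor trains (Lubich et al., 2015).

### 3.3 SCMD ALGORITHM DESCRIPTION

**Stage 1: Build the frames.** For $m=1,\dots,D$:

1. Let $\chi$ list the entries of $\tilde x\otimes\psi^i\otimes\psi^j$ for $i+j=m-1$, and of $\psi^i\otimes\psi^j$ for $i+j=m$ with $i,j\ge1$.
2. By sampling, compute a symmetric $\hat G$ within $Q^{-36}$ of the Gram matrix of $\chi$ in operator norm (App. D). Set $\chi'=(\hat G+2Q^{-36}I)^{-1/2}\chi$.
3. Let $U$ hold orthonormal eigenvectors for the $\Gamma$ eigenvalues of $\hat\Lambda(\chi'\chi'^\top)$ of largest modulus, or all eigenvectors if there are fewer. Set $\psi^m=U^\top\chi'$.

**Stage 2: Isolate the inputs.** Put $\psi=\psi^{D-1}$ and draw a uniform unit vector $v\in\mathbb R^d$. For each $\theta$ in a $Q^{-9}$-net of $[-R,R]$, solve the least-squares problem
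$$\min_c\ \|c\|^2+Q^{18}\big\|\hat\Lambda\big((v^\top x-\theta)\,\psi^D\psi^\top\big)c\big\|^2\quad\text{subject to }\hat\Lambda(\psi)^\top c=1. \tag{8}$$
If the minimum is at most $Q^4$, add the following pair to the output list:
$$\hat x=\hat\Lambda(x\psi^\top)c,\qquad \hat\alpha=\frac{e^{\|\hat x\|^2/2}}{c^\top\hat\Lambda(\psi\psi^\top)c}.$$
We take $\hat\alpha=0$ if the denominator vanishes. Stage 2 is a regularized matrix pencil method (Hua & Sarkar, 1990).

All polynomials passed to $\hat\Lambda$ use at most $3D^2\Gamma^3+2\le J$ multiplications. We count real arithmetic operations and treat symmetric eigendecomposition as a polynomial-time primitive. The running time is then $MQ^{O(1)}$.

## 4 THEORETICAL RESULTS

### 4.1 RECOVERY ANALYSIS OF SCMD

Let $|p|_X^2=\sum_lp(x_l)^2$. Define the self-adjoint operator $T_m$ on $\mathcal P_m$ by
$$T_mp=\sum_l\beta_lp(x_l)e_l^m,\qquad\text{so that}\qquad\langle g,T_mp\rangle_m=\Lambda(pg).$$
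With positive coefficients, a small $\Lambda(p^2)$ forces $p$ to be small on the data. Noise provides a substitute for this fact.

**Lemma 2.** Whp, for all $m\le D$, $p\in\mathcal P_m$ and $\tau\in\{Q^{-3},Q^{-10}\}$,
$$|p|_X^2\lesssim\tau^{-2}\|T_mp\|_m^2+\tau^2\|p\|_m^2 .$$

App. B proves Lemma 2 by spectral averaging, a technique from random Schrödinger operators (Wegner, 1981). The decoder cannot compute $\|T_mp\|_m$, but it can test $p$ against a frame.

**Lemma 3.** Assume (5) and the conclusion of Lemma 2, with $m$ and $\tau$ as there. Let $\psi$ be a $\rho$-frame in $\mathcal P_m$ with $\rho\lesssim\tau/Q$. If $\|p\|_m\lesssim1$ and $\|\Lambda(p\psi)\|\lesssim\tau^3$, then $|p|_X\lesssim\tau$ (see App. C).

**Lemma 4.** Whp, on the events of (5) and Lemmas 1 and 2, every $\psi^m$ is a $Q^{-9}$-frame (see App. D).

These lemmas give our main result.

**Theorem 1.** There is an absolute constant $C$ with the following property. Assume (A1)–(A3), put $P=(\Gamma e^{R^2})^C$, and let $M\ge P$ and $\|\hat W-W\|\le1/P$. Then SCMD runs in time $MP$, and with probability at least $1-1/\Gamma$:

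**(a)** Every listed $\hat x$ is within $1/\Gamma$ of an input.

**(b)** For every informative $x_l$, some listed pair has $\|\hat x-x_l\|\le1/\Gamma$, and every such pair has $|\hat\alpha-\alpha_l|\le1/\Gamma$.

App. E gives the proof. If $R=O(\sqrt{\log\Gamma})$, then $P$ is polynomial in $\Gamma$, and $O(\log(M\Gamma))$ bits per weight suffice.

**Remark 2.** Suppose the inputs have norm $R$ and pairwise correlations of modulus at most $a$. If $na^j\le1/2$, the $j$th term in the power series of the kernel matrix gives $V_l\ge e^{-R^2}R^{2j}/(2\,j!)$ for every $l$. For $a=1/2$ and $R=\sqrt{\log n}$, this is $n^{-O(1)}$, so the whole dataset is recovered in polynomial time. Such inputs can lie in a subspace of dimension $O(\log n)$, where their tensor powers of any constant order are linearly dependent.

### 4.2 CONSEQUENCES FOR DBO

**Theorem 2.** Run (3) on any connected graph, with any acquisition rule and features satisfying (A1). Let the domain lie in the ball of radius $R$. Let each observation be $f(x)$ plus independent $\mathcal N(0,\varsigma^2)$ noise, with the initial inputs and features independent of the noise. Let $\Gamma$ also bound $N$, $\sup|f|$, $\sigma^{\pm1}$, $\varsigma^{\pm1}$, $c_0$ and $1/(1-\vartheta)$. For a large absolute constant $C$, suppose that
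$$M\ge(\Gamma e^{R^2})^C,\qquad K\ge C(R^2+\log\Gamma)/(1-\vartheta).$$
Then each of the following attacks takes time $M(\Gamma e^{R^2})^C$ and succeeds with probability at least $1-1/\Gamma$.

**(a)** From the first broadcast of an agent, a listener recovers within $1/\Gamma$ every pair $(x_l,y_l)$ whose input is informative in that agent's initial dataset.

**(b)** From its own iterate $W^i(K)$ in the first iteration, any agent does the same for the pooled initial dataset of the network.

**(c)** Suppose all inputs lie in a known grid $h\mathbb Z^d$ with $h\ge1/\Gamma$. From its own iterates, any agent recovers all inputs of the network exactly, and all observations within $1/\Gamma$. This continues for as long as each input is informative in the pooled dataset of the iteration in which it first appears.

App. F gives the proof.

**Remark 3: Other protocols.** Parts (b) and (c) use only the pooled ridge solution. They therefore apply to any protocol that delivers this solution accurately, including secure aggregation. They do not identify which agent owns a recovered pair.

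### 4.3 NECESSITY OF THE RADIUS CONDITION

For $\|u\|=R$, a *phase sample* is $(\omega,\ \omega^\top u+e\bmod2\pi)$, where $\omega\sim\mu_0$ and $e\sim\mathcal N(0,\nu^2)$. A *null sample* has an independent uniform second entry. Phase samples determine, up to an error of order $\nu$, the features of any dataset $x_l=u+z_l$ with known offsets $z_l$.

A *statistical query* (SQ) of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function within $\tau$. SCMD reads the weights only through such bounded averages.

**Proposition 1.** Let $R\ge2$, $\tau\ge\sqrt6\,e^{-R^2/4}$ and $d$ be large. Suppose an SQ algorithm on phase samples finds every $u$ to distance less than $R/2$ with probability $1/2$. Then it makes $\Omega(\nu\tau^2e^{d/16})$ queries.

Thus the factor $e^{\Theta(R^2)}$ is necessary for SQ algorithms when $\log d\ll R^2\ll d$.

The *continuous learning with errors* (CLWE) assumption says that phase samples, with $u$ uniform on the sphere, are computationally indistinguishable from null samples. Here $6\sqrt d\le R\le d^{O(1)}$, and $\nu$ is any inverse polynomial. Bruna et al. (2021) derive it from the worst-case quantum hardness of approximating lattice problems within polynomial factors.

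**Proposition 2.** Assume CLWE and let $\mu=\mu_0$. Let $x_l=u+z_l$, with known offsets and labels, and with $n$, $M$, $\|Y\|$ and $1/\sigma$ polynomial in $d$. Round the weights (1) stochastically to a grid of inverse polynomial step. Then no polynomial-time algorithm finds a point within distance 1 of an input with inverse polynomial probability.

App. G proves both propositions by adapting arguments of Feldman et al. (2017), Bruna et al. (2021) and Song et al. (2021).

## 5 DISCUSSIONS

**Role of noise.** Take $n=2^j$ inputs at the vertices of a cube $\{\pm1\}^j$ in an unknown subspace, and let $\alpha_l$ be the product of the coordinates. Then $\Lambda$ vanishes on every polynomial of degree below $j$, so Stage 1 has nothing to start from. Lemma 2 shows that inverse polynomial noise in the observations destroys such cancellations. Observation noise therefore helps this attacker.

**Limitations.** The exponent $C$ is very large, and we report no experiments. The theorems do not address small surrogates such as $M=200$, and they do not reach the scale $M\approx nd$ of Iurada et al. Informativeness is measured with the SE kernel, even for Matérn features. The posterior samples exchanged by Dai et al. (2020) are not of the form (1) and are not covered.

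## 6 CONCLUSION

Exchanging RFF weights does not in itself protect raw data. Within $O(\sqrt{\log n})$ lengthscales, a surrogate of polynomial size can be inverted in polynomial time at every informative input, and consensus hands that surrogate to every agent. Two questions remain open: the least $M$ that permits efficient recovery, and whether nearby inputs can be recovered in polynomial time when the other inputs lie at arbitrary distances.

## REFERENCES

- Anonymous. ZGS-based event-driven algorithms for Bayesian optimization in fully distributed multi-agent systems. Under review.
- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.
- D. Barzilai et al. Querying kernel methods suffices for reconstructing their training data. *TMLR*, 2026.
- A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.
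- J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.
- C.-Y. Chang et al. Collaborative contextual Bayesian optimization. arXiv:2604.18912, 2026.
- Z. Dai, B. K. H. Low, and P. Jaillet. Federated Bayesian optimization via Thompson sampling. *NeurIPS*, 2020.
- I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv preprint, 2024.
- A. El Mrini, E. Cyffers, and A. Bellet. Privacy attacks in decentralized learning. *ICML*, 2024.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *JACM*, 2017.
- N. Haim, G. Vardi, G. Yehudai, O. Shamir, and M. Irani. Reconstructing training data from trained neural networks. *NeurIPS*, 2022.
- Y. Hua and T. Sarkar. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. *IEEE Trans. ASSP*, 1990.
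- Q. Huang and S. Kakade. Super-resolution off the grid. *NeurIPS*, 2015.
- L. Iurada, S. Bombari, T. Tommasi, and M. Mondelli. A law of data reconstruction for random features (and beyond). *ICLR*, 2026.
- A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.
- N. Loo et al. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. *ICLR*, 2024.
- J. Lu and C. Y. Tang. Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case. *IEEE TAC*, 2012.
- C. Lubich, I. Oseledets, and B. Vandereycken. Time integration of tensor trains. *SIAM J. Numer. Anal.*, 2015.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.
- E. Tansley, R. Makhlouf, E. Massart, and C. Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519, 2026.
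- Z. Wang, J. Lee, and Q. Lei. Reconstructing training data from model gradient, provably. *AISTATS*, 2023.
- F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B*, 1981.

## A PROOF OF LEMMA 1

**a. Mean.** The ratio $\mu_0/\mu$ lets us compute means under $\omega\sim\mu_0$. For $t\in\mathbb R^d$,
$$E\,e^{\mathrm i\omega^\top x}e^{t^\top\zeta}=e^{\|t\|^2/2}e^{-\|x-t\|^2/2}=e^{-\|x\|^2/2}e^{t^\top x}.$$
Differentiating at $t=0$ and averaging over $b$ gives, for every real polynomial $p$,
$$E\big[2\cos(\omega^\top x+b)\operatorname{Re}\,e^{-\mathrm ib}p(\zeta)\big]=e^{-\|x\|^2/2}p(x). \tag{9}$$
The coordinates of $\zeta$ are independent circular Gaussians of variance 2, so $E|p(\zeta)|^2=\sum_j2^jj!\|p_j\|^2$. Since $j!\binom mj\le r^{2j}$ for $m\le2D$, formula (4) bounds this by $\|p\|_m^2\le4r^2$. Clipping therefore changes (9) by at most $8r^2Q^{-30}$.

**b. Uniform deviation.** We use two standard facts (Anthony & Bartlett, 1999, Chs. 8, 17 and 18).

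- A class that is polynomial of degree $\Delta\ge2$ in $s$ real parameters has pseudo-dimension $O(s\log\Delta)$.
- Take a $[-1,1]$-valued class of pseudo-dimension $V$, multiplied by a fixed $[-1,1]$-valued function. With probability $1-\delta$, its empirical means are uniformly $\epsilon$-accurate after $O(\epsilon^{-2}(V\log(1/\epsilon)+\log(1/\delta)))$ samples.

Each multiplication in a circuit takes two affine combinations of the variables and earlier products. Hence $\operatorname{Re}\,e^{-\mathrm ib}p(\zeta)$ is a polynomial of degree $2^{O(J)}$ in $O(J(J+d))$ parameters. The pseudo-dimension of this class is $\lesssim1$, and clipping does not increase it.

For fixed $x$, the multiplier $2\cos(\omega^\top x+b)\mu_0/\mu$ is bounded by $2\Gamma$. Apply the second fact at every point of a $Q^{-60}$-net of the ball. The logarithm of the size of the net is $\lesssim1$, so $M\ge Q^{121}$ samples give deviation $\lesssim Q^{-30}$ on it. By (A1) and Markov's inequality, $M^{-1}\sum_j\|\omega_j\|\lesssim1$. The empirical and true means are thus $\tilde O(Q^{30})$-Lipschitz in $x$, and the bound extends to the whole ball.

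**c. Summation.** Sum over the inputs with coefficients $\alpha_l$ and use (5). Replacing $W$ by $\hat W$ changes (6) by at most $\sqrt2\,\Gamma Q^{30}\|\hat W-W\|\lesssim Q^{-30}$. ■

## B PROOF OF LEMMA 2

Condition as in (A3). Since $\mathbf 1\mathbf 1^\top/n\preceq I$, we may write $\alpha=\alpha^0+s\mathbf 1$, with $s\sim\mathcal N(0,1/(n\Gamma^2))$ independent of $\alpha^0$. Fix $\alpha^0$, $m$ and $t=\tau^2$. Then $T_m=T^0+sZ$, where
$$Zp=\sum_le^{-\|x_l\|^2/2}p(x_l)e_l^m,\qquad \langle p,Zp\rangle_m\ge e^{-R^2/2}|p|_X^2 .$$
Put $\Omega=T_m^2/t+tI$. We have
$$\frac{d}{ds}\operatorname{tr}\arctan(T_m/t)=\operatorname{tr}(Z\Omega^{-1})\ge0 .$$
Since $T_m$ has rank at most $n$, the integral of this derivative over $s\in\mathbb R$ is at most $\pi n$. The density of $s$ is at most $\Gamma\sqrt n$, so $E\operatorname{tr}(Z\Omega^{-1})\le\pi\Gamma n^{3/2}$.

Markov's inequality and a union bound over $m$ and $\tau$ give $\operatorname{tr}(Z\Omega^{-1})\le L$ whp, for some $L\lesssim1$. The positive semidefinite operator $\Omega^{-1/2}Z\Omega^{-1/2}$ has norm at most its trace. Hence $Z\preceq L\Omega$, which proves the claim. ■

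## C PROOF OF LEMMA 3

Write $a=|p|_X$ and $w=\|T_mp\|_m$. The frame property gives
$$|\langle e_l^m,T_mp\rangle_m|\le|\psi(x_l)^\top\Lambda(p\psi)|+\rho w\lesssim\tau^3+\tau w/Q .$$
Therefore
$$w^2=\sum_l\beta_lp(x_l)\langle e_l^m,T_mp\rangle_m\lesssim a\tau^3+a\tau w/Q,$$
and so $w^2\lesssim a\tau^3+a^2\tau^2/Q^2$. Lemma 2 now gives
$$a^2\lesssim a\tau+a^2/Q^2+\tau^2 .$$
The hidden factor is at most $Q^{1/2}$, so the middle term can be absorbed on the left. Thus $a\lesssim\tau$. ■

## D PROOF OF LEMMA 4

The claim holds for $m=0$. Assume it for all smaller degrees. Then $\chi$ has $\lesssim1$ entries, each of norm at most 1.

**a. Gram matrix.** For entries $p,g$ of $\chi$, let $p^*,g^*$ be the corresponding homogeneous forms in $\tilde x$. The same circuits compute them. For a standard complex Gaussian $z\in\mathbb C^{d+1}$,
$$E\,\frac{p^*(z)\overline{g^*(z)}}{m!}=\langle p,g\rangle_m,\qquad E\,\frac{|p^*(z)g^*(z)|^2}{(m!)^2}=\binom{2m}m\|pg\|_{2m}^2\le4^m .$$
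Average the real parts over $Q^{O(1)}$ fresh draws. By Chebyshev's inequality, this gives the accuracy required in step 2 with failure probability at most $1/(10\Gamma D)$.

**b. Squaring the error.** Let $Fc=c^\top\chi$, so that the Gram matrix is $G=F^*F$. By (7), there are vectors $c_l$ with
$$\|c_l\|\le\sqrt{2m},\qquad\|e_l^m-Fc_l\|_m\le2mQ^{-18}.$$

**c. Whitening.** Put $\epsilon=Q^{-36}$ and $G'=\hat G+2\epsilon I$. Then $\epsilon I\preceq G'-G\preceq3\epsilon I$, so the Gram matrix of $\chi'$ is at most $I$. The operator $\Pi=FG'^{-1}F^*$ satisfies $0\preceq\Pi\preceq I$ and $\Pi e_l^m=\chi'(x_l)^\top\chi'$. Moreover,
$$\|(I-\Pi)Fc\|_m=\|FG'^{-1/2}\,G'^{-1/2}(G'-G)c\|_m\le3\sqrt\epsilon\,\|c\| .$$
With part b, this shows that $\chi'$ is an $\tilde O(Q^{-18})$-frame.

**d. Shortening.** The matrix $A=\Lambda(\chi'\chi'^\top)$ has rank at most $n\le\Gamma$. By Lemma 1, its estimate satisfies $\|\hat A-A\|\lesssim Q^{-30}$. For a unit vector $u$ orthogonal to the columns of $U$, Weyl's inequality gives
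$$\|Au\|\le2\|\hat A-A\|\lesssim Q^{-30}.$$
Apply Lemma 3 with $p=u^\top\chi'$, the frame $\chi'$ and $\tau=Q^{-10}$. It yields $|u^\top\chi'(x_l)|\lesssim Q^{-10}$ for every such $u$. Thus $\|(I-UU^\top)\chi'(x_l)\|\lesssim Q^{-10}$, and
$$\|e_l^m-\psi^m(x_l)^\top\psi^m\|_m\lesssim Q^{-10}.$$
The hidden factor does not depend on $m$, so the error is at most $Q^{-9}$. The Gram matrix of $\psi^m$ is at most $I$ because $U$ has orthonormal columns. ■

## E PROOF OF THEOREM 1

For fixed $z\ne0$, we have $\Pr(|v^\top z|\le t\|z\|)\le t\sqrt d$. Hence whp
$$\|x_j-x_l\|\lesssim|v^\top(x_j-x_l)|\quad\text{for all }j,l. \tag{10}$$
We work on the events of (5), (10) and Lemmas 1, 2 and 4. Together they have probability at least $1-1/\Gamma$.

**a. Every output is near an input.** Suppose that (8) accepts $\theta$ with minimizer $c$. Then $\|c\|\le Q^2$. Put
$$p=c^\top\psi,\qquad g=Q^{-2}(v^\top x-\theta)\,p .$$
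We have $\|g\|_D\le2r$. Acceptance and Lemma 1 give $\|\Lambda(g\psi^D)\|\lesssim Q^{-9}$. By Lemma 3 with $\tau=Q^{-3}$,
$$|p(x_j)|\,|v^\top x_j-\theta|\lesssim Q^{-1}\quad\text{for all }j .$$
Choose an index $i$ minimizing $|v^\top x_i-\theta|$, and call it the *anchor* of this output. Since $|v^\top(x_j-x_i)|\le2|v^\top x_j-\theta|$, (10) gives
$$|p(x_j)|\,\|x_j-x_i\|\lesssim Q^{-1}\quad\text{for all }j. \tag{11}$$
By Lemma 1, $\Lambda(p)=1+\tilde O(Q^{-28})$ and $\hat x=\Lambda(xp)+\tilde O(Q^{-28})$. Therefore
$$\hat x-x_i=\sum_j\beta_jp(x_j)(x_j-x_i)+\tilde O(Q^{-28})=\tilde O(Q^{-1}).$$
This proves (a).

**b. Every informative input is found.** Let $V_l\ge1/\Gamma$. For $j\ne l$,
$$\|x_j-x_l\|^2\ge2-2\kappa(x_j,x_l)\ge V_l\ge1/\Gamma. \tag{12}$$
Divide the minimizing residual in the definition of $V_l$ by $V_l$. This gives a function of $\kappa$-norm at most $\sqrt\Gamma$ that equals 1 at $x_l$ and 0 at the other inputs. By the power series of $\kappa$, it has the form $e^{-\|x\|^2/2}\Phi(x)$, where
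$$\Phi(x)=\sum_j\langle\Phi_j,x^{\otimes j}\rangle,\qquad\sum_jj!\|\Phi_j\|^2\le\Gamma .$$
Let $\Phi_<$ be its part of degree below $D$. On the ball of radius $R$, Cauchy–Schwarz gives, for large $C_0$,
$$|\Phi-\Phi_<|^2\le\Gamma\sum_{j\ge D}\frac{R^{2j}}{j!}\le2\Gamma(e/C_0)^D\le\Gamma Q^{-18}.$$
For $m=D-1$, we have $j!\binom mj\ge(m/e)^j$ and $r^2\le4m$. So (4) gives $\|\Phi_<\|_m^2\le(8e)^m\Gamma\le Q^2\Gamma$.

Let $c^0=\langle\Phi_<,\psi\rangle_m$, taken entrywise, and let $p^0=(c^0)^\top\psi$. Then $\|c^0\|\lesssim Q$. By Lemma 4,
$$p^0(x_j)=\langle\Phi_<,\psi(x_j)^\top\psi\rangle_m=e^{\|x_l\|^2/2}\,1\{j=l\}+\tilde O(Q^{-8}).$$
Hence $\hat\Lambda(\psi)^\top c^0=\alpha_l+\tilde O(Q^{-8})$, which has modulus $\gtrsim1$ by (5).

Choose a net point $\theta$ within $Q^{-9}$ of $v^\top x_l$. Then
$$\big\|\hat\Lambda\big((v^\top x-\theta)\psi^D\psi^\top\big)c^0\big\|\lesssim Q^{-8}.$$
Rescaled to satisfy the constraint, $c^0$ has value $\lesssim Q^2$ in (8). So $\theta$ is accepted. By (10), the anchor $i$ has $\|x_i-x_l\|\lesssim Q^{-9}$, and (12) forces $i=l$.

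**c. Its coefficient is correct.** By part a and (12), any output within $1/\Gamma$ of $x_l$ has anchor $l$. For such an output, (11) and (12) give $|p(x_j)|\lesssim Q^{-1}$ for $j\ne l$. Hence $\beta_lp(x_l)=1+\tilde O(Q^{-1})$, and
$$c^\top\hat\Lambda(\psi\psi^\top)c=\Lambda(p^2)+\tilde O(Q^{-26})=\beta_l^{-1}+\tilde O(Q^{-1}).$$
With (5) and part a, this gives $|\hat\alpha-\alpha_l|\lesssim Q^{-1}$.

Finally, $Q=(\Gamma e^{R^2})^{O(1)}$, which yields the stated bounds on $M$, precision and time. ■

## F PROOF OF THEOREM 2

We apply Theorem 1 with $\Gamma$ replaced by a large fixed power of $\Gamma$. This covers the polynomial losses and union bounds below.

**a. First broadcast.** The broadcast has the form (1), and $\|SS^\top\|\le2n$. Given the inputs and features, $\alpha$ is Gaussian with covariance at least $\varsigma^2(2n+\sigma)^{-2}I$. Also $\|\alpha\|\le\|Y\|/\sigma$. So (A3) holds.

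The map $\varphi$ has Lipschitz constant at most $(2M^{-1}\sum_j\|\omega_j\|^2)^{1/2}$. By Markov's inequality, this constant and $\|Y\|$ are at most $\Gamma^{O(1)}$, except with probability $\Gamma^{-3}$. Substituting $(\hat x,\hat\alpha)$ into (2) then recovers $y_l$.

**b. Consensus.** Let $W^*=(\sum_iH_i)^{-1}\sum_iS_i^\top Y_i$. This is (1) for the pooled data with ridge $N\sigma$. Stack the local iterates into $\mathbf W(k)$, and put
$$H=\operatorname{diag}(H_i),\qquad L=\mathcal L\otimes I,\qquad A=H^{-1/2}LH^{-1/2},$$
$$z_k=H^{1/2}\big(\mathbf W(k)-\mathbf 1\otimes W^*\big).$$
Then (3) reads
$$z_{k+1}=(I-\gamma A)z_k-\gamma H^{-1/2}L\epsilon_k,\qquad\|\epsilon_k\|\le\sqrt Nc_0\varrho^k .$$
The initialization gives $\sum_iH_i(W^i(0)-W^*)=0$, so $z_0$ is orthogonal to $\ker A$. The forcing terms are also orthogonal to $\ker A$. The nonzero eigenvalues of $A$ are those of $L^{1/2}H^{-1}L^{1/2}$, and they lie in $[\lambda_2(\mathcal L)/(\sigma+2n),\ \lambda_{\max}(\mathcal L)/\sigma]$. Therefore
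$$\|z_K\|\le\vartheta^K\|z_0\|+K\vartheta^{K-1}c_0\sqrt{N\sigma}.$$
Since $\|z_0\|\le\Gamma^{O(1)}$, the assumed $K$ puts every $W^i(K)$ within the tolerance of Theorem 1 around $W^*$. Now argue as in part a.

**c. Adaptive queries.** Proceed by induction on the BO iteration. Part b and rounding to the grid give the base case.

Suppose the old inputs are known exactly. The attacker adds $\sum_{l\text{ old}}\eta_l\varphi(x_l)$ to its iterate, with independent standard normal $\eta_l$. Condition on the features, all current inputs and all old observations. The noise $\varsigma\xi$ on the new observations is still independent Gaussian.

Write $B=(SS^\top+N\sigma I)^{-1}$ in old and new blocks. The random part of the modified coefficient vector is
$$(\eta+\varsigma B_{\rm on}\xi,\ \ \varsigma B_{\rm nn}\xi).$$
We have $B_{\rm nn}\succeq(2n+N\sigma)^{-1}I$ and $\|B_{\rm on}\|\le1/(N\sigma)$. So this linear map of $(\eta,\xi)$ has an inverse of norm $\Gamma^{O(1)}$, and (A3) holds.

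Apply Theorem 1 to the modified vector formed with the true old inputs. It equals the attacker's vector whenever the earlier steps succeeded. Rounding the list to the grid returns all new inputs, provided they are informative, and no false ones. Their coefficients were not modified, so (2), with the unmodified iterate and ridge $N\sigma$, gives their observations. A union bound over the at most $n$ iterations completes the proof. ■

## G PROOFS OF PROPOSITIONS 1 AND 2

**a. Proposition 1.** A random choice gives $\lfloor e^{d/16}\rfloor$ points on the sphere of radius $R$ with pairwise distances at least $R$. Relative to the null law, a phase sample $(\omega,\theta)$ has density $1+\ell_u$, where
$$\ell_u=\sum_{j\ne0}e^{-j^2\nu^2/2}e^{\mathrm ij(\theta-\omega^\top u)},\qquad\langle\ell_u,\ell_{u'}\rangle=\sum_{j\ne0}e^{-j^2\nu^2-j^2\|u-u'\|^2/2}.$$
The inner product is at most $2/\nu$ for $u=u'$, and at most $3e^{-R^2/2}\le\tau^2/2$ for distinct chosen points.

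Suppose the mean of a query exceeds its null mean by more than $\tau$ for $s$ of the points. Cauchy–Schwarz gives $s^2\tau^2\le2s/\nu+s^2\tau^2/2$, so $s\le4/(\nu\tau^2)$. Counting both signs, the null answer is valid for all but $8/(\nu\tau^2)$ points per query. An output based only on null answers is correct for at most one point. Averaging over the points and the algorithm's randomness gives the bound. ■

**b. Proposition 2.** Given samples $(\omega_j,\theta_j)$, draw phases $b_j$ and form
$$S'_{lj}=\sqrt{2/M}\cos(\theta_j+\omega_j^\top z_l+b_j).$$
Compute the ridge weights $W'$ from $S'$, round them, and run the supposed attacker.

For phase samples with errors $e_j$, we have $\|S'-S\|_F\le\sqrt{2n}\max_j|e_j|$. The ridge solution has a polynomial Lipschitz constant in $S$. With grid step $h$, the stochastic roundings of $W$ and $W'$ differ in total variation by at most $\|W-W'\|_1/h$. So for a small enough inverse polynomial $\nu$, the attacker keeps half of its success probability.

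Given its output $\hat x$, estimate $E\cos(\theta-\omega^\top(\hat x-z_l))$ for each $l$ on fresh samples. All these means are zero for null samples. After a successful attack on phase samples, one of them is at least $e^{-(1+\nu^2)/2}>1/2$. This distinguishes the two laws and contradicts CLWE. ■
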